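\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dg}{\mathfrak{d}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{A Short Proof of Heisenberg-Limited Learning\\ for the Fermi-Hubbard Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives an elementary, self-contained proof of a theorem of Ni, Li, and Ying: the coefficients of a Fermi-Hubbard model on an $N$-site graph of bounded degree can be learned to precision $\eps$ in total evolution time $\tilde{\OO}(\eps^{-1})$, independently of $N$. Randomized Hamiltonian reshaping and its error analysis are replaced by one observation. A parity kick preserves the signal and reverses its slope, so the trapezoidal rule telescopes. The protocol needs no additional operations and tolerates state preparation and measurement errors. The same argument lowers the number of inserted single-site unitaries from $\tilde{\OO}(N\eps^{-2})$ to $\OO(N\eps^{-3/2})$.
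\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the coefficients of a Hamiltonian, given the ability to evolve under it and measure. For an isolated two-level system, one prepares a superposition of the two levels and reads off its oscillation frequency. Robust phase estimation (RPE) \cite{higgins,kimmel,lowdepth} finds this frequency to precision $\eps$ in time $\OO(\eps^{-1})$, which is the Heisenberg limit, even if the signal has a small constant bias.

In a many-body system, the oscillation of a small subsystem must be protected from its neighbors for a time of order $\eps^{-1}$. Dynamical decoupling was used to isolate subsystems for learning in \cite{wang}. Huang, Tong, Fang, and Su \cite{huang} reached the Heisenberg limit for spins by inserting unitaries that ``reshape'' the Hamiltonian into a decoupled one. Ni, Li, and Ying \cite{nly} did so for the Fermi-Hubbard model. Mirani and Hayden \cite{mirani} independently treated a larger class of Hubbard models, using ancillary modes.

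Both Fermionic proofs rest on a simulation theorem: on local observables, a random product of $r$ short evolutions approximates the effective dynamics up to time $t$ with error $\OO(t^2/r)$, uniformly in the system size. This is Theorem 3 of \cite{nly}, whose proof is deferred to the spin argument in \cite[Appendix D]{huang}; see also \cite[Appendix A]{mirani}. For spins, a separate second-order Trotter analysis reduces the number of insertions to order $\eps^{-3/2}$ per site \cite[Appendices E and F]{huang}. The corresponding reduction for the Hubbard model is posed as a problem in \cite[Section 4]{nly}.

In this paper, we prove the main theorem of \cite{nly} without a simulation theorem. For each coefficient we follow one complex-valued function of time, and we show that it is nearly constant by applying the trapezoidal rule to its derivative. There are no random unitaries, no product formulas, and no effective many-body dynamics to compare with. The only outside result used beyond calculus and linear algebra is Hoeffding's inequality. Since the trapezoidal rule has second-order accuracy, the exponent $3/2$ comes at no extra cost.

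The physical ingredients are known. Our initial states are those of \cite{nly}, and the use of a coloring follows \cite{huang,nly}. Bounding nested commutators by locality is standard and also underlies \cite{huang}. Parity kicks are a form of spin echo \cite{hahn,viola,vitali}, and our estimate is related to the integration-by-parts bounds of \cite{burgarth}. The closest use of kicks is by Franceschetto et al.\ \cite{zeno}, who isolate patches of qubits for process tomography with one repeated kick. They prove a size-independent error of order $r^{-2}$, assuming that the limiting Hamiltonian splits into commuting finite blocks and that the state of the environment is invariant under the kick. Neither assumption is needed here. Our contribution is the slope-reversal argument of Theorem~\ref{thm:kick} and the short proof of the learning theorem that it gives.

\section{Main results}

\subsection{Preliminaries and notations}

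Let $G=(V,E)$ be a known graph with $N$ sites and degrees at most $\dg$, where $\dg\ge1$. We write $c_{i\sigma}^\dagger$, $c_{i\sigma}$, and $n_{i\sigma}=c_{i\sigma}^\dagger c_{i\sigma}$ for the Fermionic creation, annihilation, and number operators of spin $\sigma\in\{\up,\dn\}$ at site $i$. The vacuum is $\ket{-}$. We put $\ket{\up}_i=c_{i\up}^\dagger\ket{-}$ and $\ket{\up\dn}_i=c_{i\up}^\dagger c_{i\dn}^\dagger\ket{-}$. The Hamiltonian is
\begin{equation}\label{eq:H}
H=-\sum_{\{i,j\}\in E}h_{ij}\sum_{\sigma}\bigl(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma}\bigr)+\sum_{i\in V}\xi_i\,n_{i\up}n_{i\dn},
\end{equation}
with unknown $h_{ij},\xi_i\in[-1,1]$. It has one \emph{term} of norm at most $2$ for each edge and one of norm at most $1$ for each site. The norms of the terms that involve a given site thus add up to at most $2\dg+1$.

An operator is \emph{supported on} $C\subseteq V$ if it is a polynomial in the $c_{i\sigma},c_{i\sigma}^\dagger$ with $i\in C$. It is \emph{even} if all its monomials have even degree. By the anticommutation relations, an even operator, such as a term of $H$, commutes with any operator supported on a disjoint set. If the modes of $C$ are listed first, the Fock space factors as $\mathcal F_C\otimes\mathcal F_{V\setminus C}$, and operators supported on $C$ act on the first factor only. Their norms and the identities between them can therefore be checked on $\mathcal F_C$.

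A \emph{cell} $C$ is a site $\{i\}$ or an edge $\{i,j\}$, so there is one cell for each unknown coefficient. Let $H_C$ be the sum of the terms whose sites all lie in $C$. A \emph{ladder operator} for $C$ with \emph{frequency} $\lambda\in[-2,2]$ is an even operator $A$ supported on $C$ such that
\begin{equation}\label{eq:ladder}
[H_C,A]=\lambda A,\qquad \|A\|\le1.
\end{equation}
We denote by $\braket{O}_s$ the expectation of an operator $O$ at time $s$ of an experiment.

\subsection{Main algorithm and theoretical results}

Apart from forward evolution under $H$, we use only the operations allowed in \cite{nly}. These are the preparation of the vacuum and of Gaussian states on at most two sites, the inverse of a preparing unitary, the measurement of occupations, and the single-site phases $e^{\ii\theta n_{i\sigma}}$.

Each cell has an explicit ladder operator, whose frequency is $\xi_i$ for a site and $2h_{ij}$ for an edge. The algorithm divides the cells into $\OO(1)$ classes of mutually nonadjacent cells. For each class, it evolves the system while repeatedly applying one fixed parity kick to the sites of that class. All cells of the class then oscillate at their own frequencies, and RPE recovers these in parallel.

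\begin{theorem}\label{thm:informal}
(Informal) If $\dg=\OO(1)$, all coefficients of \eqref{eq:H} can be estimated, each to precision $\eps$ with failure probability less than $\eta$, using
\begin{itemize}
\item total evolution time $\OO(\eps^{-1}\log(\eta^{-1}))$;
\item $\tilde{\OO}(\log(\eps^{-1})\log(\eta^{-1}))$ non-adaptive experiments;
\item $\OO(N\eps^{-3/2}\log(\eta^{-1}))$ inserted single-site unitaries.
\end{itemize}
Here $\tilde{\OO}$ hides a factor $\log\log(\eps^{-1})$. A small constant state preparation and measurement (SPAM) error per cell is allowed.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. It has the hypotheses and the accuracy guarantee of \cite[Theorems 1 and 4]{nly}, and none of its three costs is larger. Remark~\ref{rem:random} shows that the argument also covers the randomized experiments of \cite{nly}.

\section{Method description}

Section~\ref{sec:single} treats an isolated site and explains how a frequency is read from a biased signal. Section~\ref{sec:kick} contains the only many-body estimate. Section~\ref{sec:two} gives the ladder operator of an edge, and Section~\ref{sec:many} completes the proof.

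\subsection{Single-site case}\label{sec:single}

For $C=\{i\}$ and $\zeta\in\{1,\ii\}$, set
\begin{equation}\label{eq:site}
A_C=c_{i\up}^\dagger c_{i\dn}^\dagger,\qquad \lambda_C=\xi_i,\qquad
\ket{\psi_C^\zeta}=\frac{\ket{-}+\zeta\ket{\up\dn}_i}{\sqrt2}.
\end{equation}
On $\mathcal F_C$ we have $A_C=\ket{\up\dn}_i\!\bra{-}$, and the states $\ket{-}$ and $\ket{\up\dn}_i$ have energies $0$ and $\xi_i$. Hence $A_C$ is a ladder operator with frequency $\lambda_C$, and
\begin{equation}\label{eq:initial}
\bra{\psi_C^\zeta}A_C\ket{\psi_C^\zeta}=\bar\zeta/2.
\end{equation}
The Gaussian unitary $R_\zeta=\exp\bigl(\frac\pi4(\zeta A_C-\bar\zeta A_C^\dagger)\bigr)$ prepares $\ket{\psi_C^\zeta}$ from the vacuum. We measure $X_C=A_C+A_C^\dagger$. Since $R_1^\dagger X_CR_1=1-n_{i\up}-n_{i\dn}$, this is done by applying $R_1^\dagger$ and reading the occupations.

If the site is alone, \eqref{eq:ladder} gives $\braket{A_C}_t=e^{\ii\lambda_Ct}\braket{A_C}_0$. Thus $\braket{X_C}_t=\re(\bar\zeta e^{\ii\lambda_Ct})$, which is $\cos(\lambda_Ct)$ for $\zeta=1$ and $\sin(\lambda_Ct)$ for $\zeta=\ii$. The following version of RPE \cite{higgins,kimmel,lowdepth} recovers the frequency from such signals. As in \cite{higgins,kimmel}, the shorter experiments are repeated more often. For $\eps,\eta\in(0,1/4]$, let
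\begin{equation}\label{eq:schedule}
J=\lceil\log_2(\eps^{-1})\rceil,\qquad
m_k=\left\lceil32\log\frac{8(J-k+1)^2}{\eta}\right\rceil\quad(0\le k\le J).
\end{equation}

\begin{theorem}\label{thm:rpe}
Let $\lambda\in[-2,2]$. For $0\le k\le J$ and $\zeta\in\{1,\ii\}$, let $x_{k,\zeta}$ be the average of $m_k$ independent $[-1,1]$-valued samples, each with mean within $1/4$ of $\re(\bar\zeta e^{\ii2^k\lambda})$. Put $Z_k=x_{k,1}+\ii x_{k,\ii}$ and
\begin{equation}\label{eq:rpe}
\theta_{-1}=0,\qquad
\theta_k=\theta_{k-1}+2^{-k}\Arg\bigl(Z_ke^{-\ii2^k\theta_{k-1}}\bigr),
\end{equation}
where $\Arg$ takes values in $(-\pi,\pi]$ and $\Arg0=0$. Then $\mathrm{Prob}(|\theta_J-\lambda|<\eps)>1-\eta$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality \cite{hoeffding}, an average of $m$ independent $[-1,1]$-valued variables deviates from its mean by $1/4$ or more with probability at most $2e^{-m/32}$. We have $\sum_k4e^{-m_k/32}\le\frac\eta2\sum_{l\ge1}l^{-2}<\eta$. So with probability greater than $1-\eta$, the real and imaginary parts of $Z_k-e^{\ii2^k\lambda}$ have modulus less than $1/2$ for all $k$. Then $|Z_k-e^{\ii2^k\lambda}|<\sin(\pi/4)$, so $Z_k$ has an argument $2^k\lambda+\alpha_k$ with $|\alpha_k|<\pi/4<1$.

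Suppose that $|\theta_{k-1}-\lambda|\le2^{1-k}$, as is the case for $k=0$. The number $2^k(\lambda-\theta_{k-1})+\alpha_k$ has modulus less than $3$, so it is the value of $\Arg$ in \eqref{eq:rpe}. Therefore $|\theta_k-\lambda|=2^{-k}|\alpha_k|<2^{-k}$. By induction, $|\theta_J-\lambda|<2^{-J}\le\eps$.
\end{proof}

\subsection{Parity kicks}\label{sec:kick}

A set $S\subseteq V$ \emph{isolates} a cell $C$ if $C\subseteq S$ and no edge joins $C$ to $S\setminus C$. The \emph{parity kick} on $S$ is
\[
P_S=\prod_{i\in S}e^{\ii\pi(n_{i\up}+n_{i\dn})}=P_S^\dagger .
\]
Conjugation by $P_S$ changes the sign of $c_{i\sigma}$ for $i\in S$ and fixes it for $i\notin S$. The next theorem says that, under repeated kicks, a ladder operator oscillates almost as if its cell were alone.

\begin{theorem}\label{thm:kick}
Let $A$ be a ladder operator for $C$ with frequency $\lambda$, let $S$ isolate $C$, and put $g=4\dg+4$. Apply $(P_Se^{-\ii H\tau})^r$ to an arbitrary, possibly mixed, initial state, and let $t=r\tau$. Then
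\begin{equation}\label{eq:kick}
\bigl|\braket{A}_t-e^{\ii\lambda t}\braket{A}_0\bigr|\le2g\tau+2g^3t\tau^2.
\end{equation}
In particular, the error is at most $1/16$ if $t\ge1$ and $r\ge16(gt)^{3/2}$.
\end{theorem}

\begin{proof}
Let $f(s)=e^{-\ii\lambda s}\braket{A}_s$ and $DO=\ii[H,O]-\ii\lambda O$. Between kicks, the Heisenberg equation gives
\[
f^{(p)}(s)=e^{-\ii\lambda s}\braket{D^pA}_s\qquad(p\ge0).
\]

\emph{A kick preserves $f$ and reverses $f'$.} The terms of $H$ disjoint from $C$ commute with $A$, and $[H_C,A]=\lambda A$. Hence $DA=\ii[B,A]$, where $B$ is the sum of the hopping terms with exactly one endpoint in $C$. The other endpoint of such a term is outside $S$, so $P_SBP_S=-B$. Since $A$ is even and supported on $S$, we get
\[
P_SAP_S=A,\qquad P_S(DA)P_S=-DA.
\]

\emph{The trapezoidal rule telescopes.} On each of the $r$ intervals $[a,b]$ of free evolution, two integrations by parts give
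\[
f(b)-f(a)=\frac\tau2\bigl(f'(a^+)+f'(b^-)\bigr)-\frac12\int_a^b(s-a)(b-s)f'''(s)\,\mathrm ds.
\]
Add these $r$ identities. At each interior kick the two one-sided slopes cancel, and only $f'(0^+)$ and $f'(t^-)$ remain. Therefore
\begin{equation}\label{eq:trap}
|f(t)-f(0)|\le\tau\|DA\|+\frac{r\tau^3}{12}\|D^3A\|.
\end{equation}

\emph{The two norms are bounded independently of $N$.} Suppose that $O$ is supported on at most $q$ sites, where $q\ge1$. Then $DO$ is the sum of $-\ii\lambda O$ and the operators $\ii[T,O]$, with $T$ running over the terms that involve one of these sites. Each summand is supported on at most $q+1$ sites, and their norms add up to at most $(2+2q(2\dg+1))\|O\|\le qg\|O\|$. Starting from $q=2$ and applying this to each summand in turn, we find
\begin{equation}\label{eq:norms}
\|DA\|\le2g,\qquad\|D^2A\|\le6g^2,\qquad\|D^3A\|\le24g^3.
\end{equation}
Together with \eqref{eq:trap}, this proves \eqref{eq:kick}. If $t\ge1$ and $r\ge16(gt)^{3/2}$, then $gt\ge8$, and the bound is at most $\frac1{8\sqrt8}+\frac1{128}<\frac1{16}$.
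\end{proof}

\subsection{Two-site case}\label{sec:two}

For an edge $C=\{i,j\}$, fix an order of its endpoints and let $b_\pm=(c_{i\up}\pm c_{j\up})/\sqrt2$. The one-particle states $\ket{u}=b_+^\dagger\ket{-}$ and $\ket{v}=b_-^\dagger\ket{-}$ are eigenstates of $H_C$ with energies $-h_{ij}$ and $h_{ij}$. Set
\begin{equation}\label{eq:edge}
A_C=b_-^\dagger b_+(1-n_{i\dn})(1-n_{j\dn}),\qquad\lambda_C=2h_{ij},\qquad
\ket{\psi_C^\zeta}=\frac{\ket{u}+\zeta\ket{v}}{\sqrt2}.
\end{equation}
On $\mathcal F_C$ we have $A_C=\ket{v}\!\bra{u}$. Hence $A_C$ is a ladder operator with frequency $\lambda_C$, and \eqref{eq:initial} holds again. The states $\ket{\psi_C^\zeta}=\frac{1+\zeta}2\ket{\up}_i+\frac{1-\zeta}2\ket{\up}_j$ are the two-site Gaussian states used in \cite{nly}. The observable
\[
X_C=A_C+A_C^\dagger=(n_{i\up}-n_{j\up})(1-n_{i\dn})(1-n_{j\dn})
\]
is read directly from the occupations.

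\subsection{Multiple-site case}\label{sec:many}

Say that two distinct cells \emph{conflict} if they share a site or are joined by an edge. A cell and its neighboring sites comprise at most $2\dg$ sites, and each site belongs to at most $\dg+1$ cells. So every cell conflicts with fewer than $2\dg(\dg+1)$ others. Greedy coloring then divides the cells into classes $\mathcal C_1,\dots,\mathcal C_\chi$, with $\chi\le2\dg(\dg+1)$ and no conflict within a class. The union $S_a$ of the cells in $\mathcal C_a$ isolates each of them.

The observables $X_C$ with $C\in\mathcal C_a$ are even and have disjoint supports. They can thus be measured in the same experiment, each with an outcome in $\{-1,0,1\}$. Algorithm~\ref{alg:main} gives the full protocol.

\begin{algorithm}[ht]
\caption{Learning the Hubbard model with parity kicks}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the graph $G$, the precision $\eps$, and the failure probability $\eta$.
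\STATE Find the classes $\mathcal C_a$. Take $J$ and $m_k$ from \eqref{eq:schedule}, and let $r_k=\lceil16(2^kg)^{3/2}\rceil$.
\FOR{$a\in\{1,\dots,\chi\}$, $k\in\{0,\dots,J\}$, and $\zeta\in\{1,\ii\}$}
\STATE Prepare $\ket{\Psi_a^\zeta}=\bigwedge_{C\in\mathcal C_a}\ket{\psi_C^\zeta}$, leaving the other sites empty.
\STATE Apply $(P_{S_a}e^{-\ii H2^k/r_k})^{r_k}$ and measure $X_C$ for every $C\in\mathcal C_a$.
\STATE Run this experiment $m_k$ times in all, and let $x^C_{k,\zeta}$ be the average outcome for $C$.
\ENDFOR
\STATE For each cell $C$, compute $\theta_J^C$ from the $x^C_{k,\zeta}$ by \eqref{eq:rpe}.
\STATE \textbf{Output:} $\hat\xi_i=\theta_J^{\{i\}}$ and $\hat h_{ij}=\theta_J^{\{i,j\}}/2$.
\end{algorithmic}
\end{algorithm}

Different runs are independent. We say that the \emph{SPAM error per cell is at most $\delta$} if two conditions hold for every run and every measured cell $C$. First, the reduced initial state on $C$ is within $\delta$ of the ideal one in trace norm. Second, the recorded outcome lies in $[-1,1]$, and its mean is within $\delta$ of the expectation of $X_C$ in the final state.

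\begin{theorem}\label{thm:main}
Let $H$ have the form \eqref{eq:H}, let $\eps,\eta\in(0,1/4]$, and suppose that the SPAM error per cell is at most $1/16$. For every edge $\{i,j\}$ and every site $i$, the output of Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Prob}(|\hat h_{ij}-h_{ij}|<\eps)>1-\eta,\qquad
\mathrm{Prob}(|\hat\xi_i-\xi_i|<\eps)>1-\eta.
\]
With absolute implied constants, the algorithm uses
\begin{itemize}
\item total evolution time $\OO\bigl(\dg^2\eps^{-1}\log(\eta^{-1})\bigr)$;
\item $\OO\bigl(\dg^2\log(\eps^{-1})\,(\log(\eta^{-1})+\log\log(\eps^{-1}))\bigr)$ experiments;
\item $\OO\bigl(\dg^{7/2}N\eps^{-3/2}\log(\eta^{-1})\bigr)$ inserted single-site unitaries.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $C\in\mathcal C_a$ and a run with $t=2^k$. By Theorem~\ref{thm:kick}, $\braket{X_C}_t=2\re\braket{A_C}_t$ is within $1/8$ of $\braket{Y}_0$, where
\[
Y=e^{\ii\lambda_Ct}A_C+e^{-\ii\lambda_Ct}A_C^\dagger
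\]
is supported on $C$ and has norm $1$. The factors of $\ket{\Psi_a^\zeta}$ have definite parity, so moving $\ket{\psi_C^\zeta}$ to the front changes at most the overall sign. By \eqref{eq:initial}, the ideal value of $\braket{Y}_0$ is therefore $\re(\bar\zeta e^{\ii\lambda_Ct})$. Preparation and readout errors each contribute at most $1/16$. Hence the mean of the recorded outcome is within $1/4$ of $\re(\bar\zeta e^{\ii\lambda_Ct})$, and Theorem~\ref{thm:rpe} gives the stated accuracy.

The evolution time, the number of experiments, and the number of insertions are at most
\[
2\chi\sum_{k=0}^J2^km_k,\qquad2\chi\sum_{k=0}^Jm_k,\qquad2\chi N\sum_{k=0}^Jr_km_k,
\]
respectively. Here $\chi=\OO(\dg^2)$, $2^J\le2/\eps$, $r_k=\OO(\dg^{3/2}2^{3k/2})$, and $m_{J-l}=\OO(\log(\eta^{-1})+\log(l+1))$. Since $\sum_{l\ge0}2^{-l}\log(l+1)$ converges, the three bounds follow.
\end{proof}

\begin{remark}\label{rem:random}
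The function $f$ also handles the randomized experiments of \cite{nly}. There the $l$-th step is $U_l^\dagger e^{-\ii H\tau}U_l$, where $U_l$ applies independent uniform phases to the sites outside a set that isolates $C$. The pulses $U_1,U_2U_1^\dagger,\dots,U_rU_{r-1}^\dagger$ are again independent and uniform. Each of them fixes $A$ and averages $DA=\ii[B,A]$ to zero, and the final $U_r^\dagger$ fixes $A$. In the averaged state, a pulse therefore resets $f'$ to zero instead of reversing it. Taylor's formula on each interval and \eqref{eq:norms} give
\[
|f(t)-f(0)|\le\tfrac12r\tau^2\|D^2A\|\le3g^2t^2/r.
\]
The projector measured in \cite{nly} is $(X_C+\Pi_C)/2$, where $\Pi_C=A_CA_C^\dagger+A_C^\dagger A_C$. This $\Pi_C$ is a ladder operator with frequency $0$ and ideal initial expectation $1$, so the same bound applies to it. With $r=\OO(g^2t^2)$, twice the outcome minus one thus satisfies the hypothesis of Theorem~\ref{thm:rpe}, with $\lambda=\xi_i$ or $\lambda=2h_{ij}$. This proves the learning guarantee for those experiments, with the original order $N\eps^{-2}\log(\eta^{-1})$ of insertions.
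\end{remark}

\section{Conclusion and discussion}

This work proved Heisenberg-limited learning of the Fermi-Hubbard model from the fact that a parity kick reverses the drift of a local signal. The rest of the lattice enters only through the norms of $DA$ and $D^3A$, so neither its state nor its size matters. The proof also gives the reduction of the $\eps^{-2}$ insertion count asked for in \cite{nly}, with the exponent obtained for spins in \cite{huang}.

We do not claim that the exponent $3/2$ is optimal. For qubits, other methods allow much less frequent control \cite{bakshi,eigenphase} or static fields alone \cite{prethermal}. It would be interesting to find equally short proofs of Fermionic versions of those results. On the experimental side, the inserted unitaries are taken to be exact and instantaneous, as in \cite{nly}. The effect of a finite pulse width on the cancellation behind \eqref{eq:trap} is not studied here.

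\end{document}
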